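# The Price of an Unknown Budget in Kernel Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel online learner must decide how many support vectors to keep. The right number depends on the smoothness of the target, which is unknown. We determine the cost of making this decision from data, for one-pass least squares regression on $T$ i.i.d. examples. The kernel is bounded, its eigenvalues are at most $i^{-b}$ for a known $b\ge1$, and the source exponent $r$ lies in a known range $[s,1]$ with $s\ge1/2$. The learner sees inputs only through kernel values against the examples it stores. If told $r$, it needs about $B_r=T^{1/(2rb+1)}$ of them. We prove that a learner which is rate-optimal at smoothness $s$ must at some moment store

$$B_s^{\,\max\left\{\frac{1+s}{1+r},\ \frac{4b-2}{4b-1}\right\}}$$

examples, up to a factor $T^{o(1)}$, on some problem of smoothness $r$. This holds even with unlimited computation and numerical memory. A variant of budgeted stochastic gradient descent attains this size and the optimal rate for all $r$ at once, up to logarithms. For $r>s$ the size is polynomially above $B_r$ and polynomially below $B_s$. If only the time-averaged size is charged, a second variant attains $B_r$ up to logarithms.

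## 1 Introduction

Online learning builds a predictor from a stream of examples, each of which is read once. With a kernel, the predictor is an expansion over stored examples, the *support vectors*. Their number, the *model size*, governs both storage and the number of kernel evaluations per round. Plain kernel stochastic gradient descent (SGD) may store every example it reads. Budgeted SGD [2] prevents this with a cap fixed in advance.

Le et al. [1] stressed that a suitable cap is rarely known, and asked for a model that finds its own size. Their Nonparametric Budgeted SGD performs budget maintenance in round $t$ with probability $\min(\beta/t,1)$. For fixed $\beta$ this removes only $O(\log T)$ support vectors in expectation. It leaves open whether an algorithm can find the size that a problem actually needs.

For least squares regression the question has a precise form. Suppose that the kernel eigenvalues are at most $i^{-b}$ and that the target has smoothness $r\in[1/2,1]$. The optimal risk is then reached with about $B_r=T^{1/(2rb+1)}$ support vectors [5, 6]. A learner that only knows $r\ge s$ can always use $B_s$ of them. Can it stay near $B_r$ when the target happens to be smoother?

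In this paper, we answer this question for learners that access inputs only through kernel values. Up to a factor $T^{o(1)}$, the optimal peak model size in the worst case over problems of smoothness $r$ is

$$B_{s,r}=B_s^{\,\max\left\{\frac{1+s}{1+r},\ \frac{4b-2}{4b-1}\right\}}.\tag{1}$$

For example, with $b=2$, $s=1/2$ and $r=1$, a learner that knows $r$ needs $T^{1/5}$ support vectors. The safe budget is $T^{1/3}$, and the best adaptive learner needs $T^{2/7}$. The result has three parts.

- **Adaptation has a polynomial price** (Thm. 10). No learner has both the optimal rate and the oracle size on two different smoothness classes. The second exponent in (1) is forced even on a problem whose labels are pure noise.
- **The safe budget is not needed** (Thm. 7). A small model can detect a part of the target that it is far too small to represent.
- **The price need only be paid briefly** (Thm. 8). Another learner has the oracle size on average over time.

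Our results concern the squared loss and targets in the feature space. The learners include those based on removal, projection and Nyström sampling. Merging, random features and explicit bases read the input coordinates and are not covered. The lower bound uses high-dimensional Gaussian inputs, so particular kernels and distributions may be easier.

## 2 Related Work

We review the lines of work closest to ours and indicate what we borrow from each.

*Growing and pruning a model.* Budgeted SGD [2], Projectron [3], POLK [4] and online leverage sampling [7] control the model size through a cap or an approximation threshold. The user must still choose that parameter.

*Adaptation to smoothness.* Rudi et al. [6] reach the optimal rate with about $B_r$ Nyström centers when $r$ is known, and propose hold-out validation over a path of models otherwise. Hold-out and Lepski-type rules [8, 9] adapt in risk, but they fit the largest candidate model even when the target is smooth. Our final selection step is a Lepski-type rule. The closest work in spirit is by Szabó and van Zanten [10], who study adaptation with minimal communication in a distributed white noise model. Like them, we use the fact that testing is easier than estimation. Their basis is explicit, so the difficulty that we study, seeing high frequencies through few stored examples, does not arise.

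*Lower bounds.* Cesa-Bianchi et al. [11] bound the number of kernel evaluations needed for learning. We know of no earlier bound on the number of examples that an *adaptive* learner must store. We borrow the posterior-mean argument for interactive testing from [12] and the method of matching moments from [13]. Spectral moments were used to estimate explained variance in [14], and the resemblance of Wishart matrices to Gaussian noise was studied in [15]. Our main new tool, Thm. 12, shows that a learner with few stored examples is blind to all but finitely many spectral moments.

## 3 Problem Settings

A *problem* consists of a kernel with $K(x,x)\le1$ and a distribution of $(x,y)$. Let $\Phi$ be the feature map, with values in a separable Hilbert space. We assume

$$\mathbb E[y\mid x]=\langle w^*,\Phi(x)\rangle,\qquad \operatorname{Var}(y\mid x)\le1 .$$

Let $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. For $b\ge1$ and $r\in[1/2,1]$, the class $\mathcal P(b,r)$ contains the problems with

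$$\sigma_i\le i^{-b}\ \text{ for all } i,\qquad w^*=\Sigma^{r-1/2}g\ \text{ for some }\|g\|\le1 .$$

These classes shrink as $r$ grows. For $b=1$ the eigenvalue condition always holds. The *excess risk* of a predictor $\hat f$ is $\mathbb E_x(\hat f(x)-\langle w^*,\Phi(x)\rangle)^2$. We put

$$B_r=T^{\frac1{2rb+1}},\qquad \lambda_r=B_r^{-b},\qquad \varepsilon_r=\lambda_r^{2r}=B_r/T .$$

Up to a factor $T^{o(1)}$, $\varepsilon_r$ is the minimax excess risk [5].

A *learner* knows $T$, $b$ and a lower bound $s\ge 1/2$ on $r$. In round $t$ it holds a set $S_t$ of earlier examples, with $S_1=\emptyset$. It observes $y_t$ and $K(x_i,x_t)$ for $i\in S_t\cup\{t\}$, and then chooses $S_{t+1}\subseteq S_t\cup\{t\}$. It may randomize, compute without limit and remember every number it has seen. Its prediction at a new point $x$ is any function of this memory, of $K(x,x)$, and of $K(x_i,x)$ for $i\in S_{T+1}$. Its *peak*, *average* and *final* sizes are $\max_t|S_t|$, $\frac1T\sum_{t\le T}|S_t|$ and $|S_{T+1}|$.

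We write $L=\log T$, $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$ and $\|w\|_\lambda^2=\|w\|_\Sigma^2+\lambda\|w\|^2$. Throughout, $T$ is large, $\lesssim$ hides factors independent of $T$ and of the problem, and $\tilde O$ also hides powers of $L$. All proofs are in the supplementary material below.

## 4 Budgeted SGD

In this section the problem lies in $\mathcal P(b,r)$ and $1/T\le\lambda\le1$. A *dictionary* is a subspace $V$ spanned by the features of stored examples. Let $P$ be the orthogonal projection onto $V$ and $P^\perp=I-P$. Put $m(\lambda)=C_1L\lambda^{-1/b}$. We call $V$ *$\lambda$-adequate* if it uses at most $m(\lambda)$ examples and $\|P^\perp\Sigma P^\perp\|\le\lambda$. The dictionary $\{0\}$ is $1$-adequate.

Alg. 1 lists three routines, each of which uses fresh examples and needs only kernel values. The constants $C_0,C_1,C_2$ are large and are chosen in this order. The first routine is residual sampling [16], and the second is averaged SGD with a constant step [17].

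---

**Algorithm 1** Basic routines.

**Refine**$(V,\lambda)$. Read $N=\lceil C_0L/\lambda\rceil$ examples. Store each independently with probability $\|P^\perp\Phi(x)\|^2$, keeping $P$ fixed. Return the enlarged dictionary $V'$.

**SGD**$(V,\lambda,n)$. Set $w_0=0$. For $t=1,\dots,2n$, set

$$w_t=w_{t-1}-\tfrac12\big[(\langle w_{t-1},\Phi(x_t)\rangle-y_t)P\Phi(x_t)+\lambda w_{t-1}\big].$$

Return the average $\bar w$ of $w_{n+1},\dots,w_{2n}$.

**Gap**$(V,V',\lambda,\tau)$. Let $n=\lceil C_2(\sqrt{m(\lambda)}/\tau+L/\lambda)\rceil$. Draw two independent copies $\Delta,\Delta'$ of SGD$(V,\lambda,n)-{}$SGD$(V',\lambda/2,n)$. On $n$ further examples, compute

$$\frac1n\sum_t\langle\Delta,\Phi(x_t)\rangle\langle\Delta',\Phi(x_t)\rangle+\lambda\langle\Delta,\Delta'\rangle .$$

Return the median $\hat G$ of $\lceil C_2L\rceil$ independent repetitions.

---

Let $A=\sum e\otimes e$, where $e$ runs over the normalized residuals $P^\perp\Phi(x)/\|P^\perp\Phi(x)\|$ of the examples stored by Refine.

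**Lemma 1.** *If $V$ is $\lambda$-adequate, then with probability $1-T^{-5}$, $V'$ is $\lambda/2$-adequate and $\|A\|\le 3N\lambda/2$. We then say that the refinement succeeds.*

Define the regularized solution and the gap by

$$v(V,\lambda)=\operatorname*{argmin}_{v\in V}\ \|w^*-v\|_\Sigma^2+\lambda\|v\|^2,\qquad G=\|v(V,\lambda)-v(V',\lambda/2)\|_\lambda^2 .$$

In Lemmas 2–4, $V$ is $\lambda$-adequate, $V'\supseteq V$ is $\lambda/2$-adequate, and $v=v(V,\lambda)$.

**Lemma 2.** *We have $\|P^\perp w^*\|_\lambda\le\sqrt2\lambda^r$, $\|w^*-v\|_\lambda\le4\lambda^r$ and $G\le64\lambda^{2r}$.*

**Lemma 3.** *If $n\ge C_2L/\lambda$, then $\|\mathbb E\bar w-v\|\le T^{-3}$ and $\operatorname{Cov}(\bar w)\preceq\frac Cn(P\Sigma P+\lambda I)^{-1}$ on $V$, for an absolute constant $C$.*

**Lemma 4.** *If $\tau\ge1/T$, then $|\hat G-G|\le(G+\tau)/4$ with probability $1-T^{-5}$.*

## 5 Nonparametric Budgeted SGD

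To stop growing, a learner must certify that its model has small bias. The next theorem shows that one refinement is enough for this, even when the missing part of the target would take many refinements to learn.

**Theorem 5.** *Let the problem lie in $\mathcal P(b,r)$, let $1/T\le\lambda\le1$, and let $V$ be $\lambda$-adequate. Put $a=\|w^*-v(V,\lambda)\|_\Sigma^2$. Let $\bar G$ equal $G$ if Refine$(V,\lambda)$ succeeds and $0$ otherwise. Then*

$$\frac{a^{1+1/r}}{\lambda^2}\lesssim\mathbb E\bar G+T^{-5}.$$

*Remark 6.* A component of the target with eigenvalue $\sigma\ll\lambda$ leaks into the new support vectors, attenuated by about $(\sigma/\lambda)^2$. The mean of $\bar G$ may come from rare refinements. Alg. 2 therefore combines a few precise measurements with many rough ones.

---

**Algorithm 2** Audit$(V,\lambda)$.

1. Set $\tau=\lambda_s^{2+2s}/\lambda^2$.
2. For each $R=1,2,4,\dots$ with $R\tau\le64\lambda^{2s}$, repeat $\lceil RL\rceil$ times:
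   - Compute $V'={}$Refine$(V,\lambda)$ and $\hat G={}$Gap$(V,V',\lambda,R\tau)$.
   - Discard the new support vectors. If $\hat G>R\tau$, return *fail*.
3. Return *pass*.

---

**Algorithm 3** Budgeted SGD with an automatic budget.

1. Set $V_0=\{0\}$ and $\tau_j=m(2^{-j})/T$ for $j\ge0$.
2. For $j=0,1,\dots$, with $\lambda=2^{-j}$:
   - If the stopping rule holds, set $J=j$ and leave the loop.
   - Set $V_{j+1}={}$Refine$(V_j,\lambda)$ and $\hat G_j={}$Gap$(V_j,V_{j+1},\lambda,\tau_j)$.
3. Let $\hat\jmath\le J$ be the least index such that $\hat G_j\le\tau_j$ for all $\hat\jmath\le j<J$.
4. Keep only $V_{\hat\jmath}$ and output SGD$(V_{\hat\jmath},2^{-\hat\jmath},T)$.

*Peak rule:* stop if $\lambda\le\lambda^\circ:=\lambda_sB_s^{b/(4b-1)}$ and Audit$(V_j,\lambda)$ passes.

*Average rule:* stop if $\lambda\le\lambda_s$.

---

We show that Alg. 3 reads $\tilde O(T)$ examples. To fit a stream of length $T$, run it with $T/L^c$ in place of $T$, for a suitable constant $c$. This changes the bounds only by logarithmic factors.

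**Theorem 7.** *Fix $b\ge1$ and $s\in[1/2,1]$. For every $r\in[s,1]$ and every problem in $\mathcal P(b,r)$, with probability $1-O(1/L)$, Alg. 3 with the peak rule has excess risk $\tilde O(\varepsilon_r)$, peak size $\tilde O(B_{s,r})$ and final size $\tilde O(B_r)$.*

**Theorem 8.** *Under the same assumptions and with the same probability, Alg. 3 with the average rule has excess risk $\tilde O(\varepsilon_r)$, and its average and final sizes are $\tilde O(B_r)$.*

*Remark 9.* Neither rule uses $r$. Thm. 8 bounds the total number of kernel evaluations by $\tilde O(TB_r)$, at the cost of a brief peak of $\tilde O(B_s)$. We do not optimize the remaining arithmetic, which is that of exact projection.

## 6 Lower Bound on the Model Size

The following theorem shows that the peak size in Thm. 7 cannot be improved.

**Theorem 10.** *Fix $b\ge1$, $1/2\le s\le r\le1$ and $p_0,\eta>0$. Suppose that on every problem in $\mathcal P(b,s)$ a learner has excess risk at most $T^{o(1)}\varepsilon_s$ with probability at least $p_0$. Then for every large $T$:*

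*(a) there is a problem in $\mathcal P(b,r)$ with $w^*=0$ on which its peak size exceeds $T^{-\eta}B_s^{(4b-2)/(4b-1)}$ with probability at least $p_0-o(1)$;*

*(b) there is a problem in $\mathcal P(b,r)$ on which its peak size exceeds $T^{-\eta}B_s^{(1+s)/(1+r)}$ with probability at least $p_0-o(1)$.*

*Remark 11.* The case $r=s$ shows that $B_r$ is needed even when $r$ is known. For $r>s$, $B_{s,r}$ is polynomially larger than $B_r$, because $(1+x)/(2bx+1)$ is strictly decreasing in $x$. If the model size never decreases, as in [1], the bound also applies to the final model.

In part (a), a rough signal is hidden behind kernel directions that carry no signal. In part (b), it is detectable but is imitated by a smooth target. The imitation rests on the next result.

**Theorem 12.** *For every $\delta>0$ there is an integer $M$ with the following property. Let $\alpha_0,\dots,\alpha_M\in[0,1]$ be at mutual distance at least $1/(2M)$, and let $z_1,\dots,z_T$ be independent standard Gaussian vectors in $(\mathbb R^n)^{M+1}$. A learner stores at most $m$ of them, where $1\le m\le nT^{-\delta}$. In round $t$ it observes*

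$$\langle\vartheta,z_t\rangle\qquad\text{and}\qquad\sum_k\alpha_k\langle z_i^{(k)},z_t^{(k)}\rangle,\quad i\in S_t\cup\{t\}.$$

*Consider two vectors $\vartheta$ whose squared block norms $\rho_k$ and $\rho_k'$ lie in a fixed interval $[1,C]$ and satisfy $\sum_k(\rho_k-\rho'_k)\alpha_k^j=0$ for $0\le j<M$. The two laws of the learner's observations are within total variation $O(T^{-2})$.*

*Remark 13.* The labels in Thm. 12 are noiseless, and $T$ may be any fixed power of $n$. Without the limit on stored examples, such a sample could determine every $\rho_k$.

## 7 Conclusion

We have determined the exponent of the peak model size that a one-pass kernel learner needs in order to adapt to unknown smoothness in least squares regression. The price is polynomial at the peak and at most logarithmic on average. Other losses, targets outside the feature space and learners that merge support vectors remain open.

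## Supplementary Material

Write $\mathrm{Hel}^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. We use four known facts, in which $c,C$ are absolute constants.

- **(F1)** [18] Let $Z_i$ be independent centered self-adjoint operators with $\|Z_i\|\le1$. Let $\Gamma=\sum\mathbb EZ_i^2$ and $u\ge\max(C,\|\Gamma\|)$. Then $\mathbb P(\|\sum Z_i\|>u/2)\le C(1+\operatorname{tr}\Gamma)e^{-cu}$.
- **(F2)** [19] If two laws $\mathbb P,\mathbb Q$ of a sequence have conditional laws $\mathbb P_t,\mathbb Q_t$ given the past, then $\mathrm{Hel}^2(\mathbb P,\mathbb Q)\le C\,\mathbb E_{\mathbb P}\sum_t\mathrm{Hel}^2(\mathbb P_t,\mathbb Q_t)$.
- **(F3)** [20] Under a density $e^{-\psi}$ on a convex set with $\nabla^2\psi\succeq\kappa I$, every Lipschitz $U$ satisfies $\mathbb E|U-\mathbb EU|\le C\kappa^{-1/2}\mathbb E\|\nabla U\|$.
- **(F4)** [21] For $k\le n$, with probability $1-2e^{-u^2/2}$, all singular values of a $k\times n$ standard Gaussian matrix are within $\sqrt k+u$ of $\sqrt n$.

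### A. Proofs for Section 4

**Proof of Lemma 1.** Put $\Sigma_\perp=P^\perp\Sigma P^\perp$. Then $\mathbb EA=N\Sigma_\perp$, and the variance of $A$ is at most $N\Sigma_\perp$. By (F1), $\|A-N\Sigma_\perp\|\le N\lambda/2$ with probability $1-T^{-6}$. This bounds $\|A\|$. A unit vector $q\perp V'$ has $Aq=0$, so $\|q\|_\Sigma^2\le\lambda/2$.

By interlacing, $\operatorname{tr}\Sigma_\perp\le\sum_i\min(\sigma_i,\lambda)\lesssim\lambda^{1-1/b}$; for $b=1$ use $\operatorname{tr}\Sigma\le1$. So $O(L\lambda^{-1/b})$ examples are stored in expectation. For large $C_1$, a Chernoff bound shows that at most $m(\lambda/2)-m(\lambda)$ are stored, with probability $1-T^{-6}$. ∎

**Proof of Lemma 2.** By Jensen's inequality, every $q$ satisfies

$$\langle w^*,q\rangle\le\langle q,\Sigma^{2r-1}q\rangle^{1/2}\le\|q\|_\Sigma^{2r-1}\|q\|^{2-2r}.\tag{2}$$

Taking $q=P^\perp w^*$ gives $\|q\|\le\lambda^{r-1/2}$, hence $\|q\|_\lambda\le\sqrt2\lambda^r$.

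Let $w_\lambda=(\Sigma+\lambda I)^{-1}\Sigma w^*$. Then

$$\|w^*-w_\lambda\|_\lambda^2=\lambda^2\langle g,\Sigma^{2r-1}(\Sigma+\lambda I)^{-1}g\rangle\le\lambda^{2r}.$$

The point $v$ is the closest point of $V$ to $w_\lambda$ in $\|\cdot\|_\lambda$. Comparing it with $Pw^*$ gives $\|w^*-v\|_\lambda\le(2+\sqrt2)\lambda^r$. Since $\|\cdot\|_\lambda\le\sqrt2\|\cdot\|_{\lambda/2}$, we also have $\|w^*-v(V',\lambda/2)\|_\lambda\le4\lambda^r$. The bound on $G$ follows. ∎

**Proof of Lemma 3.** Let $H=P\Sigma P+\lambda I$ on $V$, so that $\lambda I\preceq H\preceq2I$. Then

$$w_t-v=(I-H/2)(w_{t-1}-v)-\xi_t/2,$$

where the $\xi_t$ are martingale differences. By Lemma 2, $\|w^*-v\|\le4$ and $\|v\|\le5$. The bound on the mean follows, and so does $\|\mathbb Ew_t-w^*\|\le9$.

Suppose that $\operatorname{Cov}(w_{t-1})\preceq82I$. Then $\mathbb E[(\langle w_{t-1},\Phi(x_t)\rangle-y_t)^2\mid x_t]\le164$, so $\operatorname{Cov}(\xi_t)\preceq164H$. Hence $\operatorname{Cov}(w_t)\preceq82(I-H/2)+41H=82I$, and these bounds hold for all $t$ by induction.

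Finally, $\bar w-\mathbb E\bar w=-\sum_{t\le2n}M_t\xi_t$, where $M_t$ is a polynomial in $H$ with $0\preceq M_t\preceq H^{-1}/n$. Thus $\operatorname{Cov}(\bar w)\preceq328H^{-1}/n$. ∎

**Proof of Lemma 4.** One repetition has conditional mean $\langle\Delta,\Delta'\rangle_\lambda$, so its mean is $\|\mathbb E\Delta\|_\lambda^2=G+O(T^{-3})$. Put $G'=\|\mathbb E\Delta\|_\lambda^2$ and $m=m(\lambda)$.

By Lemma 3, the covariance of $\Delta$ with respect to $\langle\cdot,\cdot\rangle_\lambda$ has norm $O(1/n)$ and rank at most $2m$. Hence $\operatorname{Var}\langle\Delta,\Delta'\rangle_\lambda\lesssim G'/n+m/n^2$. Also $\mathbb E\langle\Delta,\Phi(x)\rangle^2\lesssim1+1/(\lambda n)\lesssim1$ for every $x$. The expected conditional variance is therefore at most

$$\frac1n\mathbb E_x\big[(\mathbb E\langle\Delta,\Phi(x)\rangle^2)^2\big]\lesssim\frac1n\mathbb E\|\Delta\|_\Sigma^2\lesssim\frac{G'}n+\frac m{n^2}.$$

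The total variance is $O((G+\tau)^2/C_2)$. Chebyshev's inequality and the median give the claim. ∎

### B. Proofs for Section 5

**Proof of Theorem 5.** Let $v=v(V,\lambda)$, $v'=v(V',\lambda/2)$, $u=w^*-v$ and $\mu=P^\perp\Sigma u$. Optimality of $v$ gives $\Sigma u=\lambda v+\mu$, so

$$a=\lambda\langle Pu,v\rangle+\langle w^*,\mu\rangle .$$

Optimality of $v'$ gives $\langle q,v'-v\rangle_{\lambda/2}=\langle q,\lambda v/2+\mu\rangle$ for $q\in V'$. Hence

$$\langle q,\lambda v/2+\mu\rangle^2\le G\,\|q\|_\lambda^2\qquad(q\in V').\tag{3}$$

Suppose first that $\lambda\langle Pu,v\rangle\ge a/2$, and take $q=Pu$. Lemma 2 gives $\|Pu\|_\lambda\le6\lambda^r$ and $a\le16\lambda^{2r}$. So for every refinement, $G\gtrsim a^2/\lambda^{2r}\gtrsim a^{1+1/r}/\lambda^2$.

Otherwise $\langle w^*,\mu\rangle\ge a/2$. We have $\|\mu\|^2=\langle\mu,\Sigma u\rangle\le\|\mu\|_\Sigma\sqrt a$. With (2), this gives $a/2\le\|\mu\|_\Sigma^r\,a^{(1-r)/2}$, hence $\|\mu\|_\Sigma^2\ge a^{1+1/r}/16$. Take $q=A\mu$, which lies in $V'\cap V^\perp$. Then

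$$\|q\|_\lambda^2\le2\lambda\|q\|^2\le2\lambda\|A\|\langle\mu,A\mu\rangle .$$

When the refinement succeeds, (3) yields $G\ge\langle\mu,A\mu\rangle/(3N\lambda^2)$. Now $\mathbb E\langle\mu,A\mu\rangle=N\|\mu\|_\Sigma^2$. Also, $\langle\mu,A\mu\rangle\le N\|\mu\|^2\le N\lambda a\le16N\lambda^2$ always holds. Discarding the failure event therefore costs $O(T^{-5})$ in the expectation. ∎

**Proof of Theorems 7 and 8.**

*Number of examples.* Audit passes without any trial once $\tau>64\lambda^{2s}$. So under either rule $2^{-J}\gtrsim\lambda_s\ge B_s/T$. Outside Audit, level $j$ reads $\tilde O(T/\sqrt{m(2^{-j})}+2^j)$ examples. One call of Audit reads

$$\tilde O\big(\lambda^{-1/(2b)}/\tau+\lambda^{2s-1}/\tau\big)$$

examples, and both terms increase with $\lambda$. At $\lambda=\lambda^\circ$ the first equals $T$. The second equals $B_s^{(2s+1)b/(4b-1)}/\lambda_s\le B_s/\lambda_s\le T$. The total is thus $\tilde O(T)$.

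All thresholds are at least $1/T$. By a union bound, we may assume that every call of Refine and Gap behaves as in Lemmas 1 and 4.

*The peak size.* If $128\lambda^{2r}\le\tau$, then $G\le\tau/2$ in every trial, and Audit passes. Hence the peak rule has $2^{-J}\gtrsim\min\{\lambda^\circ,\lambda_s^{(1+s)/(1+r)}\}$. The peak size is at most $m(2^{-J-1})=\tilde O(B_{s,r})$.

*The bias at level $J$.* Write $v_j=v(V_j,2^{-j})$. We claim that $\|w^*-v_J\|_\Sigma^2=\tilde O(\varepsilon_r)$. Under the average rule this follows from Lemma 2, since $\lambda_s\le\lambda_r$.

Under the peak rule, consider one call of Audit. A trial with $\bar G>2R\tau$ makes it fail. So if $\mathbb P(\bar G>2R\tau)\ge4/R$ for one of its values of $R$, it fails except with probability $T^{-4}$. Otherwise, as $\bar G\le64\lambda^{2s}$,

$$\mathbb E\bar G\le2\tau+\sum_R4R\tau\cdot\frac4R\lesssim L\tau .$$

Thm. 5 then gives $a^{1+1/r}\lesssim L\lambda_s^{2+2s}\le L\lambda_r^{2+2r}$, where the last step uses that $(1+x)/(2bx+1)$ decreases. Thus $a\lesssim L\varepsilon_r$, as claimed.

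*Selection.* Let $j^*$ be the least $j$ with $128\cdot2^{-2rj}\le\tau_j$. Then $\tau_{j^*}=\tilde O(\varepsilon_r)$. By Lemmas 2 and 4, $\hat G_j\le\tau_j$ for $j^*\le j<J$. So $\hat\jmath\le j^\circ:=\min(j^*,J)$, and the final size is at most $T\tau_{j^*}=\tilde O(B_r)$.

For $\hat\jmath\le j<J$, Lemma 4 gives $\|v_j-v_{j+1}\|_\Sigma^2\le2\tau_j$. Summing square roots, $\|v_{\hat\jmath}-v_{j^\circ}\|_\Sigma^2=\tilde O(\varepsilon_r)$. Next, $\|w^*-v_{j^\circ}\|_\Sigma^2=\tilde O(\varepsilon_r)$, by Lemma 2 if $j^\circ=j^*$ and by the claim if $j^\circ=J$. By Lemma 3, the last run of SGD adds $O(\tau_{\hat\jmath})$ to the expected risk. Markov's inequality gives the risk bound.

*The average size.* Under the average rule, with $m_j=m(2^{-j})$,

$$\sum_t|S_t|=\tilde O\Big(\sum_{j<J}(T\sqrt{m_j}+2^jm_j)+TB_r\Big)=\tilde O\big(T\sqrt{B_s}+TB_r\big).$$

Finally, $\sqrt{B_s}\le B_r$ because $2rb+1\le2(2sb+1)$. ∎

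### C. One Row of a Gram Matrix

Let $m'\le n/4$ vectors $a_i\in\mathbb R^n$ have Gram matrix $W$. Assume that $W$ is *well conditioned*, meaning that its eigenvalues lie between two positive constants. For a standard Gaussian $z$, put $Y=(\xi,d)$ with $\xi_i=\langle a_i,z\rangle$ and $d=(\|z\|^2-n)/\sqrt n$.

Then $\xi\sim N(0,W)$, and $q=n+\sqrt n\,d-\xi^\top W^{-1}\xi$ is an independent $\chi^2_{n-m'}$ variable. So $Y$ has density

$$f_W(Y)\propto(\det W)^{-1/2}\,q_+^{(n-m'-2)/2}\,e^{-\sqrt n\,d/2}.\tag{4}$$

Below, $n$ is large and matrix directions are measured in the Frobenius norm.

**Lemma 14.** *Fix $l\ge1$ and $p<\infty$. Let $\partial^l$ be a product of $l$ derivatives in unit directions of $(W,\xi,d)$. Then $\partial^l\log f_W$ and $\partial^lf_W/f_W$ have norm $O(1)$ in $L^p(f_W)$.*

*Proof.* Up to a constant, $\log f_W$ is the Gaussian log-density of $\xi$ plus $\psi(q)$, where $\psi$ is the $\chi^2_{n-m'}$ log-density. Derivatives of the Gaussian part are polynomials in $\xi$ of degree at most two, with mean and variance $O(1)$. Derivatives of $q$ are such polynomials with mean and standard deviation $O(\sqrt n)$. Their $L^p$ norms are therefore $O(1)$ and $O(\sqrt n)$ respectively.

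Also $\|\psi^{(j)}(q)\|_p=O(n^{-j/2})$, since $\psi'(q)=(n-m'-2-q)/(2q)$ and $|\psi^{(j)}(q)|\lesssim n/q^j$ for $j\ge2$. The chain rule and Hölder's inequality give both claims. ∎

**Lemma 15.** *For $\pi=(W',e)$ put $f_\pi(Y)=f_{W+W'}(Y-e)$. Let $\pi$ range over a convex set containing $0$ on which $W+W'$ is well conditioned. Then $\mathrm{Hel}(f_\pi,f_0)\lesssim\|\pi\|$, and for random $\pi$,*

$$\mathrm{Hel}^2(\mathbb Ef_\pi,f_0)\lesssim\|\mathbb E\pi\|^2+\mathbb E\|\pi\|^4 .$$

*Proof.* By Lemma 14, $\pi\mapsto f_\pi^{1/2}$ has bounded first and second derivatives in $L^2$, and $\pi\mapsto f_\pi^{1/4}$ is Lipschitz in $L^4$. This gives the first claim, and also $\|\mathbb Ef_\pi^{1/2}-f_0^{1/2}\|_2\lesssim\|\mathbb E\pi\|+\mathbb E\|\pi\|^2$.

Let $\phi=f_\pi^{1/4}$ and let $\phi'$ be an independent copy. Pointwise, by Cauchy–Schwarz,

$$0\le\sqrt{\mathbb E\phi^4}-\mathbb E\phi^2\le\frac{\mathbb E[(\phi-\phi')^2(\phi+\phi')^2]}{2\sqrt{\mathbb E\phi^4}}\le2\sqrt{\mathbb E(\phi-\phi')^4}.$$

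The squared $L^2$ norm of the right side is $O(\mathbb E\|\pi\|^4)$. The triangle inequality finishes the proof. ∎

### D. Proof of Theorem 10

**The problems.** We may take $\eta$ small. Fix $\delta>0$ much smaller than $\eta$. Let $m$ be the integer part of the size in (a) or (b), so that $1\le m\le T^{-\eta}B_s$. Put

$$n=\lceil mT^\delta\rceil,\qquad\bar\sigma=n^{-b}T^{-\delta},\qquad\sigma=\lambda_sT^\delta,\qquad\varepsilon=\sigma^{2s}/4\ge T^\delta\varepsilon_s/4 .$$

Then $\sigma/\bar\sigma\le T^{-\eta+O(\delta)}$.

We use the linear kernel and $x=\Sigma^{1/2}g$, where $g$ is standard Gaussian and $\Sigma$ is a multiple of the identity on each of these blocks:

- a *mask* block of dimension $n$ and variance $\bar\sigma$;
- a *signal* block of variance $\sigma$, whose dimension $D$ is $\lfloor B_sT^{-2\delta}\rfloor$ in (a) and $n$ in (b);
- in (b) only, $O(L)$ *decoy* blocks of dimension $n$ and variances of order $\bar\sigma$, none exceeding $\bar\sigma$.

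For large $T$ we have $\sigma_i\le i^{-b}$ and $\operatorname{tr}\Sigma=o(1)$. The label is $\langle\theta,g\rangle$ plus independent Gaussian noise of variance $1-\|\theta\|^2$. The vector $\theta$ will always vanish on the mask and satisfy $\|\theta\|^2\lesssim\varepsilon$ and $\|\Sigma\theta\|^2\lesssim\sigma^2\varepsilon$.

To bound the kernel, condition each block of $g$ to have squared norm at most twice its dimension. This multiplies each eigenvalue by a factor in $[1/2,1]$ and leaves $w^*$ unchanged. The resulting problem lies in $\mathcal P(b,r)$ whenever $\|\Sigma^{-r}\theta\|^2\le1/2$. Conditioning changes the law of the sample by $o(1)$ in total variation, so we ignore it when comparing samples.

By (F4) and a union bound over subsets, the following holds with probability $1-T^{-10}$. Within each block, any $m+1$ of $T$ standard Gaussian vectors, divided by the square root of the dimension, have Gram matrix $I+o(1)$ in operator norm. Moreover, their inner products with any one fixed unit vector are $O(\sqrt L)$ before rescaling. We call such samples, with labels of size $O(\sqrt L)$, *typical*.

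**Small models fail.** Call a problem *rough* if it lies in $\mathcal P(b,s)$ and the signal part of $\theta$ has squared norm $\varepsilon$. On a typical sample, the projection of this part onto the span of any $m$ sampled signal vectors has squared norm $O(mL\varepsilon/D)=o(\varepsilon)$.

Reflect the signal block of a test point in the span of the stored signal vectors. This preserves its law and all kernel values available to the predictor. It changes the sign of the unexplained part of the target. So a predictor with at most $m$ support vectors has excess risk at least $\varepsilon/4$.

On a rough problem the learner must therefore try to store more than $m$ examples with probability $p_0-o(1)$. Stop it at the first such attempt. It suffices to show that the law of its observations on a mixture of rough problems is within total variation $o(1)$ of the law on the required smooth problem.

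**Linearization.** We can write $g_t=z_t+(y_t-c\langle\theta,z_t\rangle)\theta$, where $y_t$ and $z_t$ are independent standard Gaussians and $c\in[1/2,1]$ solves $c^2\|\theta\|^2-2c+1=0$. With $h_t=\langle\Sigma\theta,z_t\rangle$,

$$K(x_i,x_t)=z_i^\top\Sigma z_t+y_ih_t+y_th_i+e_{it}.\tag{5}$$

On typical samples, $|e_{it}|\lesssim L\|\theta\|\|\Sigma\theta\|\lesssim L\sigma\varepsilon$.

Reveal to the learner, at the start of round $t$, both $y_t$ and all of $z_t$ except its mask block. Divide the kernel values by $\nu=\bar\sigma\sqrt n$. Given $\theta$ and the past, the new values are a shifted draw from (4). Here $W$ is the Gram matrix of the stored mask vectors divided by $\sqrt n$. It is determined by $\theta$ and the past, because any two stored examples have been compared.

Thus, at a fixed history, adding an array $F$ to the scaled kernel values changes the law of round $t$ by the parameter

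$$\pi_t(F)=\big(-F_{S_t\times S_t}/\sqrt n,\ (F_{it})_{i\in S_t\cup\{t\}}\big)$$

of Lemma 15. Take $F=e/\nu$. By (F2) and Lemma 15, deleting $e$ from (5) changes the law of the observations by

$$\mathrm{Hel}^2\lesssim Tm(L\sigma\varepsilon/\nu)^2+T^{-9}\le L^2T\varepsilon^2(\sigma/\bar\sigma)^2+T^{-9}=o(1).$$

The last step uses $T\varepsilon_s^2=B_s^2/T\le1$. From now on, $e=0$.

**Part (a).** Draw $\theta$ uniformly from $\{\pm\sqrt\rho\}^D$ in the signal block, with $\rho=\varepsilon/D$. Each such problem is rough. We compare this mixture with $\theta=0$. Put $\kappa=D\sigma^2/\nu^2$. Then

$$\rho T=T^{O(\delta)},\qquad\kappa=(m/B_s)^{2b-1}T^{O(\delta)},\qquad\kappa^2m\le T^{-3\eta+O(\delta)}.\tag{6}$$

Here let $z_t$ denote the signal block, and let $Z$ have rows $z_i$, $i\in S_t$. Write $\pi_t(\varphi)=\pi_t(F)$ for the array

$$F_{it}=(\sigma/\nu)\big(y_i\langle\varphi,z_t\rangle+y_t\langle\varphi,z_i\rangle\big),$$

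which is linear in $\varphi$. Call a history *regular* if its labels are $O(\sqrt L)$, if $\|Z\|^2+\|z_t\|^2\lesssim D$, and if the matrix $W$ computed with $\theta=0$ is within $1/2$ of $I$. When the first two conditions hold,

$$\|\pi_t(\varphi)\|^2\lesssim\frac{\kappa L}D\big(\|Z\varphi\|^2+m\langle z_t,\varphi\rangle^2\big),\tag{7}$$

and the matrix part has squared norm $O(\kappa L\|\varphi\|^2)$. This is $o(1)$ on the convex hull of the cube. So typical samples give regular histories, and Lemma 15 applies on them. Irregular histories contribute $O(T^{-9})$ to each use of (F2), and we omit them from the expectations below.

Let $\hat\theta_t$ be the posterior mean of $\theta$ before round $t$. Let $\mathbb P_\theta$ be the law of the history, and let $\theta^l$ be $\theta$ with coordinate $l$ negated. If $f_\pm$ are the densities of the history given the sign of $\theta_l$, then

$$\mathbb E\hat\theta_{t,l}^2=\frac\rho2\int\frac{(f_+-f_-)^2}{f_++f_-}\le\rho\,\mathrm{Hel}^2(f_+,f_-)\le\rho\,\mathbb E_\theta\mathrm{Hel}^2(\mathbb P_\theta,\mathbb P_{\theta^l}).$$

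Summing (7) over the coordinate vectors gives $O(\kappa Lm)$. So (F2) and Lemma 15 yield

$$\mathbb E\|\hat\theta_t\|^2\lesssim\rho^2T\kappa Lm+T^{-9}.$$

Since $z_t$ is independent of $\hat\theta_t$ and $m\le D$, (7) gives $\mathbb E\|\pi_t(\hat\theta_t)\|^2\lesssim\kappa L\,\mathbb E\|\hat\theta_t\|^2$. For the true $\theta$, Gaussian tails give $\mathbb E\|\pi_t(\theta)\|^4\lesssim(\kappa L^2m\rho)^2+T^{-9}$.

Revealing $y_t$ and $z_t$ does not change the posterior. Under the mixture, the law of round $t$ is therefore the posterior average of $f_{\pi_t(\theta)}$. By (F2) and the second part of Lemma 15, the squared Hellinger distance between the mixture and $\mathbb P_0$ is at most a constant times

$$T\kappa L\cdot\rho^2T\kappa Lm+T(\kappa L^2m\rho)^2+o(1)\lesssim(\rho T)^2\kappa^2mL^4+o(1).$$

This is $o(1)$ by (6).

**Part (b).** Take $M$ from Thm. 12. Put $\alpha_0=\sigma/\bar\sigma=o(1)$ and $\alpha_k=k/M$ for $1\le k\le M$. Lagrange interpolation gives bounded numbers $c_k$ with

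$$\sum_{k=1}^Mc_k\alpha_k^j=\alpha_0^j\qquad(0\le j<M).$$

Put $c_*=1+\max_k|c_k|$. For each stage $l=1,\dots,\lceil2\log_2T\rceil$, use $M$ decoy blocks with variances $\alpha_k\bar\sigma$, and put $u_l=2^{-l}\sigma^2\varepsilon$.

The *mass* of a block is the squared norm of $\Sigma\theta$ on it. Initially the signal block has mass $\sigma^2\varepsilon$, and each decoy of stage $l$ has mass $c_*u_l$. Stage $l$ lowers the signal mass from $2u_l$ to $u_l$ and changes the mass of its $k$th decoy to $(c_*+c_k)u_l$.

The total decoy mass is always $O(\sigma^2\varepsilon)$, so the required bounds on $\|\theta\|$ and $\|\Sigma\theta\|$ hold. The decoys contribute to $\|\Sigma^{-r}\theta\|^2$ at most

$$O(\sigma^2\varepsilon\,\bar\sigma^{-2-2r})=T^{O(\delta)}\lambda_s^{2+2s}m^{b(2+2r)}\le T^{-3\eta+O(\delta)}.$$

Initially the signal block contributes $1/4$ to $\|\Sigma^{-s}\theta\|^2$, so the first problem is rough. At the end it contributes at most $T^{-2}/\sigma=o(1)$ to $\|\Sigma^{-r}\theta\|^2$, so the last problem lies in $\mathcal P(b,r)$.

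Each stage preserves the first $M$ moments of the masses. After division by $u_l$, the masses involved lie in $[1,2c_*]$. With $e=0$, the values (5) can be simulated from the observations in Thm. 12, since the labels and all other blocks can be generated privately. Each stage therefore changes the law of the learner's observations by $O(T^{-2})$. Summing over the stages proves (b). ∎

### E. Proof of Theorem 12

**Channels.** By rotation invariance, only the block norms of $\vartheta$ matter. Interpolate them linearly with a parameter $\omega\in[0,1]$.

In round $t$, let $W_k$ be the Gram matrix of $\vartheta^{(k)}$ and the vectors $z_i^{(k)}/\sqrt n$, $i\in S_t$. Let $Y_k=(\xi_k,d_k)$ be the corresponding row for $z_t^{(k)}$. Given the past, the $Y_k$ have joint density $f=\prod_kf_{W_k}$. Each $W_k$ equals $\operatorname{diag}(\rho_k(\omega),1,\dots,1)$ plus $n^{-1/2}$ times a matrix of entries of earlier rows.

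For $0\le j\le M$, define *channel $j$* by

$$Y^j=\sum_k\alpha_k^jY_k,\qquad W^j=\sum_k\alpha_k^jW_k .$$

This Vandermonde change of variables has bounded condition number. The learner's observations are functions of $Y^0$ and $Y^1$, and we reveal both. The *state* $X$ consists of $\omega$ and the entries of earlier rows that occur in the $W_k$. We show that a change in a high channel is damped each time it reaches a lower one.

Put $a=\delta/6$, $\Lambda=\lceil3/a\rceil+1$, $Q=\Lambda+1$ and $M=Q^\Lambda+1$. For $1\le j<M$, let $\ell(j)$ be the largest $\ell\ge0$ with $Q^\ell j<M$, and let $\ell(M)=0$. Define

$$\gamma_j=T^{a(1-\ell(j))},\qquad\gamma_0=\gamma_1 .$$

These numbers are nondecreasing, with $\gamma_1\le T^{-3}$ and $\gamma_M=T^a$.

Call a direction $\dot X$ *admissible* if $|\dot\omega|\le1$ and, for each stored example, channel $j$ of its arrival row moves with Euclidean speed at most $\gamma_j$. Since $\sqrt{m/n}\le T^{-3a}$ and the moments below $M$ match,

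$$\|\dot W^j\|_F\lesssim T^{-3a}\gamma_j+\mathbf 1\{j=M\}.\tag{8}$$

In particular, $\|\dot W_k\|_F\lesssim1$. For a function $U$ of the state, the largest admissible directional derivative is

$$\|\nabla U\|_*=|\partial_\omega U|+\sum_{i,j}\gamma_j\|\nabla_{i,j}U\|,$$

where $\nabla_{i,j}$ acts on channel $j$ of the arrival row of example $i$.

**Step 1: low channels barely move.** Let the $W_k$ be well conditioned and $\dot X$ admissible. Put $\zeta=\dot f/f$ and $\zeta_j=\mathbb E[\zeta\mid Y^0,\dots,Y^j]$. We claim that for each fixed $p\ge2$ and all $j\ge1$,

$$\|\zeta_j\|_p\lesssim T^{-a}\gamma_j .\tag{9}$$

If $\ell(j)=0$, this follows from Lemma 14. Assume $\ell(j)\ge1$, so that $Qj<M$ and $\gamma_{Qj}=T^a\gamma_j$.

The characteristic function of $f_W$ at $(u,\tau)$ is a factor independent of $W$ times $\exp\big(-\tfrac12u^\top Wu/(1-2i\tau/\sqrt n)\big)$. Let $\dot f_k$ be the part of $\dot f$ due to $\dot W_k$, and write $\Gamma:\partial\partial'=\sum_{i,i'}\Gamma_{ii'}\partial_i\partial'_{i'}$. Then

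$$\big(1+2n^{-1/2}\partial_{d_k}\big)\dot f_k=\tfrac12\dot W_k:\partial_{\xi_k}\partial_{\xi_k}f.\tag{10}$$

Iterating this identity gives

$$\dot f_k=\sum_{l<\Lambda}(-2n^{-1/2}\partial_{d_k})^l\,\tfrac12\dot W_k:\partial_{\xi_k}\partial_{\xi_k}f+(-2n^{-1/2}\partial_{d_k})^\Lambda\dot f_k .$$

By Lemma 14, the last term divided by $f$ has $L^p$ norm $O(n^{-\Lambda/2})$, which is $O(T^{-a}\gamma_1)$.

Integrate the other terms against a smooth test function $\phi(Y^0,\dots,Y^j)$, and move the derivatives onto $\phi$. On $\phi$ we have $\partial_{Y_k}=\sum_{j'\le j}\alpha_k^{j'}\partial_{Y^{j'}}$. There are at most $\Lambda+1=Q$ derivatives in each term. After summing over $k$, only the matrices $\dot W^{j'}$ with $j'\le Qj$ remain. By (8), their norms are $O(T^{-2a}\gamma_j)$.

Now move the derivatives back onto $f$, and write them in block coordinates. This gives boundedly many terms $\partial_d^l(\Gamma:\partial_{\xi_k}\partial_{\xi_{k'}}f)$, where $\Gamma$ is a bounded multiple of one of these matrices and $\partial_d^l$ is a product of derivatives in the variables $d_0,\dots,d_M$. Each term, divided by $f$, has $L^p$ norm $O(\|\Gamma\|_F)$:

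- For $k=k'$, use (10) with $\Gamma$ in place of $\dot W_k$, and Lemma 14.
- For $k\ne k'$, the quotient is $\chi^\top\Gamma\chi'$ times independent factors of bounded norm. The vectors $\chi,\chi'$ are independent, and by Lemma 14 their unit linear functionals have bounded $L^p$ norm. Hence $\|\chi^\top\Gamma\chi'\|_p\lesssim\big\|\,\|\Gamma\chi'\|\,\big\|_p\lesssim\|\Gamma\|_F$, by Minkowski's inequality.

Duality now gives (9).

**Step 2: conditional Poincaré inequality.** Let $\Omega=\{d_k\le\sqrt n\text{ for all }k\}$. Its complement has probability $O(e^{-cn})$. On the convex set $\{q>0,\ d\le\sqrt n\}$, both $q$ and $\xi^\top W^{-1}\xi$ are at most $2n$. By (4), the Hessian of $-\log f_W$ in the direction $(u,\tau)$ is there at least

$$\tfrac1{16}\big(\tau-2u^\top W^{-1}\xi/\sqrt n\big)^2+\tfrac14u^\top W^{-1}u\ \gtrsim\ \tau^2+\|u\|^2 .$$

This bound survives restriction to affine subspaces. Let $U(Y)\in[0,1]$ be Lipschitz in channels $2,\dots,M$. For $j\ge2$, let $\bar U_j$ be its conditional mean given $Y^0,\dots,Y^{j-1}$ and $\Omega$, or $0$ where this is undefined. By (F3),

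$$\mathbb E\big[|U-\bar U_j|\mathbf 1_\Omega\big]\lesssim\sum_{l\ge j}\mathbb E\|\nabla_{Y^l}U\| .$$

Since $\zeta_M=\zeta$,

$$\mathbb E[U\zeta]=\mathbb E[U\zeta_1]+\sum_{j\ge2}\mathbb E\big[(U-\bar U_j)(\zeta_j-\zeta_{j-1})\big].$$

The first term is $O(T^{-3})$ by (9). In term $j$, discard $\Omega^c$ and the event $|\zeta_j-\zeta_{j-1}|>T^{-a/2}\gamma_j$. By (9) with $p$ large, this costs $O(T^{-3})$. What remains is at most $O(T^{-a/2})\sum_{l\ge j}\gamma_l\mathbb E\|\nabla_{Y^l}U\|$. For large $T$ we obtain

$$|\mathbb E[U\zeta]|\le\sum_{l\ge2}\gamma_l\,\mathbb E\|\nabla_{Y^l}U\|+O(T^{-3}).\tag{11}$$

**Step 3: backward induction.** Fix the learner's random seed and an event determined by its observations. Let $\varphi(X)\in[0,1]$ be a smooth function of the matrices $W_k-\operatorname{diag}(\rho_k,1,\dots,1)$, with bounded gradient. Choose it equal to $1$ when all their operator norms are at most $1/4$, and to $0$ when one is at least $1/2$. Call $X$ *bad* if one of these norms is at least $1/4$. By (F4), for each $\omega$ the process meets a bad state with probability $O(T^{-10})$.

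Let $U_{T+1}$ be the indicator of the event. Treating the observed history as a separate parameter, define

$$U_t(X)=\varphi(X)\,\mathbb E\,U_{t+1}(X,Y).$$

On the right, the history is extended by $(Y^0,Y^1)$, and entries that the learner discards are ignored. By backward induction and Lemma 14, $U_t$ is continuously differentiable in $X$, with gradient bounded uniformly over histories. Changing channels $2,\dots,M$ of $Y$ does not change the history, so (11) applies to $U_{t+1}$.

An admissible derivative of $U_t$ has three terms, coming from $\varphi$, from the old entries in $U_{t+1}$, and from the density of $Y$. The first is $O(1)$ and vanishes unless $X$ is bad. The second is bounded by the part of $\mathbb E\|\nabla U_{t+1}\|_*$ that belongs to $\omega$ and the old examples. By (11), the third is bounded by the part that belongs to the new example, plus $O(T^{-3})$. Hence

$$\|\nabla U_t\|_*\le\varphi(X)\,\mathbb E\|\nabla U_{t+1}\|_*+O(T^{-3})+O(1)\,\mathbf 1\{X\text{ is bad}\}.$$

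Take expectations along the process and use $\nabla U_{T+1}=0$. This gives $|\partial_\omega U_1|=O(T^{-2})$ for every $\omega$. Averaged over the seed, $U_1$ is within $O(T^{-10})$ of the probability of the event. Integrating over $\omega\in[0,1]$ completes the proof. ∎
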